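\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{The Optimal Trade-Off Between Contraction Rate and Bias for Smooth Laplacian-Based Solvers in Distributed Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurate a distributed dual solver for model predictive control with globally coupled constraints can be if its iteration is a contraction on the whole state space. The solvers under study are time-invariant, use a common rule that is continuously differentiable near one equilibrium, and exchange $m$ real numbers per iteration through the graph Laplacian. Memory and local computation are unrestricted. With $r$ coupled constraints, contraction at rate $\tau$ on all graphs with nonzero spectrum in a given interval forces a relative bias $\delta$ with $\delta^r\ge\sech(mg\frac{1+\tau}{1-\tau})$, where $g$ is an explicit constant of the interval. The bound is exact for scalar averaging problems. An explicit gradient solver matches it, up to a constant factor as $\tau\to1$, if the local dual functions are smooth and strongly convex, $r$ divides $m$, and the endpoints of the interval have ratio at least two. A stopping criterion based on the contraction rate therefore needs order $\log^2(1/\delta)$ iterations. This order persists on a single known regular graph with at least $2m+1$ distinct Laplacian eigenvalues, and for scalar averaging this number cannot be lowered. On the four-cycle with $m=r=1$, the optimal bias for averaging is given by the elliptic modular function.
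\end{abstract}

\section{Introduction}

Model predictive control (MPC) solves an optimization problem at every sampling instant, and the solver usually has to stop before it has converged. Tightening the constraints absorbs the remaining error \cite{rubagotti,kohler}. In distributed MPC (DMPC) with globally coupled constraints, the subsystems solve the dual problem by keeping local copies of the multiplier and exchanging messages with their neighbors \cite{wang}. The tightening allows these copies to be slightly wrong.

For smooth and strongly convex problems, properly initialized distributed methods reach accuracy $\delta$ in order $\log(1/\delta)$ rounds, and matching oracle lower bounds are known \cite{scaman,yarmoshik}. Exact time-invariant methods rely on integrators \cite{vanscoy}. With a single Laplacian, this leads to a known conflict between internal stability and recovery from a wrong initial state \cite{kia,ridgley}. These structural results concern linear dynamics with zero bias. Decentralized gradient descent forgets its initial state, but its bias and its decay rate are both proportional to the step-size, so its time constant is of order $1/\delta$ \cite{yuan}. The bias can be reduced by several exchanges per iteration \cite{berahas}, or by stable rational graph filters \cite{isufi}. To our knowledge, the best possible trade-off for a given message length has not been determined.

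Contraction theory \cite{lohmiller} is attractive in this setting, because a contracting solver recovers from every warm start and every corruption of its memory. Su, Shi and Sun \cite{su} proposed to analyze a DMPC solver in this way. For a primal-dual gradient iteration with Laplacian consensus, they state contraction in a constant metric, convergence to the exact optimizer, and a stopping index logarithmic in the tolerance. As a statement about the whole network iteration, the contraction claim cannot hold (Remark 2). Later analyses of distributed primal-dual flows establish partial contraction or semicontraction instead \cite{cisneros,gokhale}.

This paper asks how much of the program of \cite{su} can be carried out by redesigning the solver, given that the tightening leaves room for a small bias. We consider time-invariant solvers with a common, locally smooth rule and Laplacian messages of length $m$. There are three contributions.

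\begin{enumerate}
\item When the solver must work on all graphs with nonzero spectrum in an interval, we bound the relative bias from below in terms of the contraction rate. The bound is exact for scalar averaging (Theorem 1). In particular, no such solver is both contracting and exact.

\item The obstruction remains when the graph is known. On a regular graph with at least $2m+1$ distinct Laplacian eigenvalues, $1/(1-\tau)$ is at least of order $\log(1/\delta)$. For scalar averaging, this fails on some graphs with $2m$ eigenvalues (Theorem 2). For $m=1$, we solve scalar averaging exactly on the network simulated in \cite{su} (Theorem 5).

\item For smooth and strongly convex local dual functions, we construct a gradient solver that contracts in a constant metric (Theorems 3 and 4). It applies when a message consists of whole multiplier vectors and the spectral interval has ratio at least two. Its time constant is of order $\log(1/\delta)$ and its stopping index is of order $\log^2(1/\delta)$, both with the optimal leading constant (Corollary 1).
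\end{enumerate}

Several tools come from earlier work. Linearization was used for lower bounds on smooth averaging rules in \cite{olshevsky}. Reading robust stability as an omitted-value condition goes back to the gain margin problem \cite{tannenbaum} and to simultaneous stabilization \cite{blondel}. Our solver combines a gradient method with a consensus filter, as in \cite{vanscoy}, and its rate is certified in the manner of \cite{lessard}.

Section II collects preliminaries and Section III formulates the problem. Section IV proves the lower bounds. Section V describes the solver, which is analyzed in Section VI. Section VII treats the four-cycle, and Section VIII concludes.

Throughout, $\mathbb D$ is the open unit disc, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\xi\|_M^2=\xi^\T M\xi$. The all-ones vector is $\one$, and $[\cdot]_\Omega$ is the projection onto $\Omega$. Bold letters stack the variables of all subsystems. Projections and $l\times l$ matrices act on stacked vectors blockwise. For a rate $\tau\in(0,1)$ we always write
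\begin{equation}
\zeta=\frac{1+\tau}{1-\tau}.
\end{equation}

\section{Preliminaries}

\subsection{Graph Theory}

The $l$ subsystems communicate over a connected undirected graph with weights $a_{ij}\ge0$, degrees $d_i=\sum_ja_{ij}$ and Laplacian $L$. The graph is regular if all $d_i$ are equal. Let $\Pi=\one\one^\T/l$.

Fix $E=[\underline\nu,\overline\nu]$ with $0<\underline\nu<\overline\nu$. Let $\mathfrak G$ be the family of connected graphs whose nonzero Laplacian eigenvalues lie in $E$. Put
\begin{equation}
\chi=\frac{\overline\nu}{\underline\nu},\qquad
g=\log\frac{\sqrt\chi+1}{\sqrt\chi-1},\qquad
c=\frac{2\overline\nu\,\underline\nu}{\overline\nu-\underline\nu}.
\end{equation}
Then $\cosh g=(\chi+1)/(\chi-1)$, and $g\sim2/\sqrt\chi$ as $\chi\to\infty$. The substitution
\begin{equation}\label{x}
x=\cosh g-c/\nu
\end{equation}
maps $E$ onto $[-1,1]$. For every $X\in\mathbb C$ and $\nu\in E$,
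\begin{equation}\label{loop}
1+\nu\,\frac{X-\cosh g}{c}=\frac{X-x}{\cosh g-x}.
\end{equation}

\subsection{Contraction Theory}

\textit{Definition 1:} A map $\mathcal F$ is a contraction with rate $\tau$ if there is a constant matrix $M>0$ such that $\|\mathcal F(\xi)-\mathcal F(\xi')\|_M\le\tau\|\xi-\xi'\|_M$ for all $\xi,\xi'$.

For continuously differentiable maps, this is \cite[Definition 1]{su} on the whole space. A contraction has exactly one fixed point, and its Jacobian has spectral radius at most $\tau$ wherever it exists. Conversely, an affine map with spectral radius below $\tau$ is a contraction with rate $\tau$. We also use the bounded real lemma, applied to $(A/\tau,B/\tau,C)$.

\textit{Lemma 1:} \cite{gahinet} Let $(A,B,C)$ be a real system with one input and one output. Suppose that $A$ has spectral radius below $\tau$ and that $|C(zI-A)^{-1}B|<\mu$ for $|z|=\tau$. Then there is $M>0$ such that, for all $\xi$ and $w$,
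\begin{equation}\label{brl}
\tau^{-2}\|A\xi+Bw\|_M^2-\|\xi\|_M^2\le\mu^2w^2-(C\xi)^2.
\end{equation}

\subsection{Function Theory}

Harnack's inequality states that $U(\tau)\le\zeta U(0)$ for every nonnegative harmonic function $U$ on $\mathbb D$.

Every $X\in\mathbb C$ can be written as $(W+W^{-1})/2$ with $|W|\ge1$, and $|W|=1$ exactly when $X\in[-1,1]$. We have
\begin{equation}\label{factor}
X-\cos\phi=\frac{(W-e^{\mathrm i\phi})(W-e^{-\mathrm i\phi})}{2W},
\end{equation}
so Jensen's formula gives
\begin{equation}\label{jensen}
\frac1\pi\int_0^\pi\log|X-\cos\phi|\,d\phi=\log\frac{|W|}2.
\end{equation}

The next lemma is a special case of Dufresnoy's Schottky-type theorem \cite{dufresnoy}, in the form of \cite[Theorem 8.3]{cherry}. The continuity of the constant follows from its explicit formula in \cite[Theorem 8.2]{cherry}.

\textit{Lemma 2:} Let $H_0,\dots,H_{2m}$ be linear forms on $\mathbb C^{m+1}$, any $m+1$ of which are independent, with $H_0$ the first coordinate. There is a constant $C_0$, depending continuously on the forms, with the following property. If $f=(1,p_1,\dots,p_m)$ is holomorphic on $\mathbb D$, all $p_j(0)=0$, and no $H_j\circ f$ has a zero, then
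\begin{equation}\label{schottky}
\log\|f(t)\|\le\frac{C_0}{1-|t|},\qquad t\in\mathbb D.
\end{equation}

\section{Problem Formulation}

Consider $l$ linear subsystems with states $x_i$, prediction horizon $N$, and $p$ coupled constraints per stage. Put $r=Np$. After elimination of the predicted states, the tightened problem of \cite{su} has the form
\begin{equation}\label{mpc}
\min\sum_{i=1}^lJ_i(x_i,u_i)\quad\text{s.t.}\quad\sum_{i=1}^lf_i(x_i,u_i)\le b(\epsilon),
\end{equation}
where $f_i=F_ix_i+G_iu_i\in\mathbb R^r$. Inputs are $\epsilon$-feasible if each component of the constraint is violated by at most $\epsilon l$. The local dual functions are
\begin{equation}\label{psi}
\Psi_i(\lambda)=\max_{u_i}\Big\{-J_i-\lambda^\T\big(f_i-b(\epsilon)/l\big)\Big\},
\end{equation}
and $\nabla\Psi_i(\lambda)=b(\epsilon)/l-f_i$ at the maximizer. The optimal multiplier $\lambda^*$ minimizes $\sum_i\Psi_i$ over $\Omega=\mathbb R^r_{\ge0}$. All results also hold for equality constraints, where $\Omega=\mathbb R^r$. We write $\bl^*=\one\otimes\lambda^*$, and $\nabla\boldsymbol\Psi(\bl)$ stacks the gradients $\nabla\Psi_i(\lambda_i)$.

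\textit{Assumption 1:} Each $\Psi_i$ is twice continuously differentiable, with $\underline\sigma I\le\nabla^2\Psi_i\le\overline\sigma I$ and $\underline\sigma>0$. We put $\kappa=\overline\sigma/\underline\sigma$.

\textit{Remark 1:} These are the curvature bounds used in the proof of \cite[Theorem 1]{su}. They hold if $J_i$ has a continuous Hessian bounded above and below by positive constants, $G_i$ has full row rank, and the maximization in \eqref{psi} is unconstrained. They exclude compact local constraint sets.

The lower bounds use only the \emph{averaging problems}
\begin{equation}
\Psi_i(\lambda)=\tfrac12\underline\sigma\|\lambda\|^2-\underline\sigma\,\theta_i^\T\lambda,\qquad\theta_i\in\mathbb R^r.
\end{equation}
They arise from $J_i=\|u_i\|^2/(2\underline\sigma)$, $G_i=I$ and $\underline\sigma\theta_i=F_ix_i-b(\epsilon)/l$. Their solution is $\bl^*=[\Pi\boldsymbol\theta]_\Omega$.

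\textit{Definition 2:} A \emph{solver} with message length $m\ge1$ is an iteration
\begin{subequations}\label{solver}
\begin{align}
y_i^k&=h(\xi_i^k;\Psi_i)\in\mathbb R^m,& v_i^k&=\textstyle\sum_ja_{ij}(y_i^k-y_j^k),\\
\xi_i^{k+1}&=\varphi(\xi_i^k,v_i^k;\Psi_i),& \lambda_i^k&=\psi(\xi_i^k,v_i^k;\Psi_i),
\end{align}
\end{subequations}
where $\xi_i$ has any finite dimension. The maps $h,\varphi,\psi$ may depend on $l$ and $d_i$, but not otherwise on $i$, $k$ or the graph. The solver is \emph{smooth} if, for averaging problems, these maps are continuously differentiable in $(\xi,v,\theta)$ near each point $(\xi,0,\one)$ at which $\varphi$ takes the value $\xi$.

\textit{Definition 3:} A solver is \emph{$(\tau,\delta)$-admissible} on a family of graphs and a class of problems if the following holds for each graph and each problem. The map $\boldsymbol\xi^k\mapsto\boldsymbol\xi^{k+1}$ is a contraction with rate $\tau$, and the output $\bar\bl$ at its fixed point satisfies
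\begin{equation}\label{bias}
\|\bar\bl-\bl^*\|\le\delta\,\Gamma,\qquad
\Gamma:=\|(I-\Pi)\nabla\boldsymbol\Psi(\bl^*)\|/\underline\sigma.
\end{equation}

The metric may depend on the graph and the problem. The solver may be designed for the family, which may consist of a single graph. The quantity $\Gamma$ measures how unequally the optimum divides the shared resource. For averaging problems, $\Gamma=\|(I-\Pi)\boldsymbol\theta\|$, and $\delta=1$ is achieved without communication.

\textit{Remark 2:} The iteration of \cite{su} is
\begin{equation}\label{pdgd}
\lambda_i^+=\lambda_i-\alpha_i(\nabla\Psi_i(\lambda_i)+\gamma_i),\quad
\gamma_i^+=\gamma_i+\beta_i(L\bl)_i.
\end{equation}
With step-sizes chosen from the degrees, it is a smooth solver with $m=r$. It conserves $\sum_i\gamma_i/\beta_i$, so it is not a contraction. The differential dynamics in the proof of \cite[Theorem 1]{su} omit the neighbor terms of $L\bl$.

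\textit{Remark 3:} Our lower bounds concern Definitions 2 and 3. They do not cover solvers that contract only on an invariant subspace or a quotient, that restart according to a clock, or that have a designated leader. They also need the error bound \eqref{bias} to be relative.

\section{Main Results}

\subsection{The Differential Dynamics}

We first translate admissibility into a condition on holomorphic functions, in which the size of the memory no longer appears.

\textit{Definition 4:} Let $\Sigma\subset(0,\infty)$. An \emph{$\eta$-pair on $\Sigma$} consists of
\[
P(\nu,t)=1+\sum_{j=1}^mp_j(t)\nu^j,\qquad Z(\nu)=1+\sum_{j=1}^mZ_j\nu^j,
\]
where the $Z_j$ are real, the $p_j$ are holomorphic on $\mathbb D$ with real Taylor coefficients and $p_j(0)=0$, and
\begin{equation}\label{pair}
P(\nu,t)\ne0,\qquad |Z(\nu)|\le\eta\,|P(\nu,\tau)|
\end{equation}
for all $\nu\in\Sigma$ and $t\in\mathbb D$. The pair is \emph{causal} if $p_j(t)=O(t^j)$ at the origin for every $j$.

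\textit{Lemma 3:} Let a smooth solver be $(\tau,\delta)$-admissible for averaging problems on a family of regular graphs with a common size and a common degree. Then there is a $\delta^r$-pair on the set $\Sigma$ of all their nonzero Laplacian eigenvalues.

\textit{Proof.} All subsystems in all these graphs use the same maps. Take $\theta_i=\one$ for every $i$. The subspace $\xi_1=\dots=\xi_l$ is invariant, and $v_i=0$ on it. The fixed point therefore lies in this subspace. Its common component is the unique fixed point of $\varphi(\cdot,0)$, which does not depend on the graph. Linearizing there gives
\begin{align*}
\xi^+&=A\xi+Bv+B'\theta,\qquad y=C\xi+D\theta,\\
\lambda&=C'\xi+D'v+D''\theta.
\end{align*}
Along an eigenvector of $L$ with eigenvalue $\nu$, we have $v=\nu y$. Hence $A+\nu BC$ has spectral radius at most $\tau$ for every $\nu\in\Sigma\cup\{0\}$. Define
\[
P(\nu,t)=\frac{\det\big(I-\frac t\tau(A+\nu BC)\big)}{\det\big(I-\frac t\tau A\big)}.
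\]
Neither determinant vanishes on $\Sigma\times\mathbb D$. The degree in $\nu$ is at most $\operatorname{rank}BC\le m$, and $P(0,t)=P(\nu,0)=1$.

By the implicit function theorem and uniqueness of the fixed point, $\bar\bl$ is differentiable in $\boldsymbol\theta$ at $\boldsymbol\theta=\one$. Along an eigenvector with eigenvalue $\nu$, its derivative is an $r\times r$ matrix $R(\nu)$. This matrix is the Schur complement of the upper left block of
\[
\mathcal S(\nu)=\begin{bmatrix}I-A&-B'\\C'&D''\end{bmatrix}
+\nu\begin{bmatrix}-B\\D'\end{bmatrix}\begin{bmatrix}C&D\end{bmatrix}.
\]
Near $\boldsymbol\theta=\one$, condition \eqref{bias} reads $\|\bar\bl-\Pi\boldsymbol\theta\|\le\delta\|(I-\Pi)\boldsymbol\theta\|$. Thus $R(0)=I$, and $\|R(\nu)\|\le\delta$ on $\Sigma$. Put
\[
Z(\nu)=\frac{\det\mathcal S(\nu)}{\det(I-A)}=P(\nu,\tau)\det R(\nu).
\]
The coefficient of $\nu$ in $\mathcal S$ has rank at most $m$, so $Z$ has degree at most $m$. Finally, $Z(0)=1$ and $|\det R|\le\delta^r$ on $\Sigma$. $\hfill\blacksquare$

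\textit{Lemma 4:} Let $r=1$, and suppose that there is a causal $\eta$-pair on a compact set $\Sigma$. For every $\delta>\eta$, some smooth solver with message length $m$ is $(\tau,\delta)$-admissible for averaging problems on all graphs with nonzero spectrum in $\Sigma$.

\textit{Proof.} Replace each $p_j(t)$ by a Taylor polynomial of $p_j(\rho t)$, with $\rho<1$ close to $1$ and the degree $n$ large. By compactness, \eqref{pair} then holds with $\delta$ in place of $\eta$ and for all $|t|\le1$. Write $p_j(\tau/z)=\sum_{a=j}^np_{j,a}z^{-a}$.

Let $\boldsymbol y_j\in\mathbb R^l$ collect the $j$th entries of all messages, so that $\boldsymbol v_j=L\boldsymbol y_j$. Each subsystem stores its last $n$ received vectors and computes its components of
\begin{align*}
\boldsymbol y_1^k&=\boldsymbol\theta-\sum_{j=1}^m\sum_{a=j}^np_{j,a}\boldsymbol v_j^{k-1-a+j},\\
\boldsymbol y_{j+1}^k&=\boldsymbol v_j^{k-1}\quad(1\le j<m),\\
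\bl^k&=\Big[\boldsymbol y_1^k+\sum_{j=1}^mZ_j\boldsymbol v_j^k\Big]_\Omega.
\end{align*}
The state update is affine. Suppose that its block for the Laplacian eigenvalue $\nu$ has an eigenvalue $z\ne0$. The corresponding homogeneous solution is proportional to $z^k$ and has $v_j=\nu^jz^{1-j}y_1$ with $y_1\ne0$. The first equation gives $P(\nu,\tau/z)=0$, so $|z|<\tau$. The iteration is therefore a contraction with rate $\tau$.

Its fixed point has output $[Z(L)P(L,\tau)^{-1}\boldsymbol\theta]_\Omega$. This satisfies \eqref{bias}, since the projection is nonexpansive. For $\boldsymbol\theta=\one$, the argument of the projection is the interior point $\one$, so the solver is smooth. $\hfill\blacksquare$

\subsection{Graphs with a Given Spectral Interval}

\textit{Lemma 5:} Every $\eta$-pair on $E$ satisfies $\eta\ge\sech(mg\zeta)$.

\textit{Proof.} It suffices to treat $0<\eta<1$. Using \eqref{x}, define
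\[
\hat P_t(x)=(x-\cosh g)^mP(\nu,t),\quad \hat Z(x)=(x-\cosh g)^mZ(\nu).
\]
Both are monic polynomials of degree $m$ in $x$. For any such polynomial $Y$, applying \eqref{jensen} to each root shows that
\[
\mathcal I(Y):=m\log2+\frac1\pi\int_0^\pi\log|Y(\cos\phi)|\,d\phi\ge0.
\]
The function $\hat P_t(x)$ is holomorphic in $t$ and has no zero for $x\in[-1,1]$. Hence $U(t)=\mathcal I(\hat P_t)$ is harmonic and nonnegative on $\mathbb D$. Since $\hat P_0=(x-\cosh g)^m$, we have $U(0)=mg$. Harnack's inequality yields
\begin{equation}\label{harnack}
U(\tau)\le mg\zeta.
\end{equation}

The remaining step is a form of the classical growth estimate for rational functions with prescribed poles; see \cite{borwein} for that theory. We give a direct argument. On $[-1,1]$, write $\hat Z=\eta\,\omega\hat P_\tau$, where $\omega$ is real and $|\omega|\le1$. For $\vartheta\in[0,\pi]$, the polynomial
\[
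Y_\vartheta=\frac{\hat Z-\eta\cos\vartheta\,\hat P_\tau}{1-\eta\cos\vartheta}
\]
is monic of degree $m$. On $[-1,1]$,
\[
\log|Y_\vartheta|=\log|\hat P_\tau|+\log|\omega-\cos\vartheta|-\log|\eta^{-1}-\cos\vartheta|.
\]
By \eqref{jensen}, the means over $\vartheta$ of the last two logarithms are $-\log2$ and $\arcosh(1/\eta)-\log2$. The integrand is bounded above, so the integrals over $\phi$ and $\vartheta$ can be exchanged. Averaging $\mathcal I(Y_\vartheta)\ge0$ gives $\arcosh(1/\eta)\le U(\tau)$. Now use \eqref{harnack}. $\hfill\blacksquare$

\textit{Theorem 1:} If a smooth solver with message length $m$ is $(\tau,\delta)$-admissible for averaging problems on $\mathfrak G$, then
\begin{equation}\label{main}
\delta^r\ge\sech\Big(mg\,\frac{1+\tau}{1-\tau}\Big).
\end{equation}
Conversely, for $r=1$, such a solver exists whenever the inequality is strict.

\textit{Proof.} Put $d=(2\overline\nu+\underline\nu)/4$. For $\nu\in E$, take four subsystems with $a_{12}=a_{34}=d-\nu/2>0$ and the other four weights equal to $\nu/4$. This graph is regular of degree $d$. Its nonzero eigenvalues are $\nu$ and the double eigenvalue $\overline\nu-(\nu-\underline\nu)/2\in E$. Lemma 3, applied to these graphs, gives a $\delta^r$-pair on $E$. Lemma 5 then gives \eqref{main}.

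For the converse, put
\[
X(t)=\cosh\Big(g\frac{1+t}{1-t}\Big),\quad
P=\Big(1+\nu\frac{X(t)-\cosh g}{c}\Big)^m.
\]
Here $p_j=O(t^j)$. Also $X(t)\notin[-1,1]$ on $\mathbb D$, so $P$ has no zero on $E\times\mathbb D$ by \eqref{loop}. With $X=X(\tau)$, consider
\[
\omega(\nu)=\frac{Xx-1}{x-X}=\frac{X-\nu(X\cosh g-1)/c}{1+\nu(X-\cosh g)/c}.
\]
This function maps $E$ onto $[-1,1]$, and $\omega(0)=X$. Let $T_m$ be the Chebyshev polynomial. Then $Z(\nu)=P(\nu,\tau)T_m(\omega(\nu))/T_m(X)$ is a polynomial of degree at most $m$ with $Z(0)=1$. We obtain a causal pair with $\eta=1/T_m(X)=\sech(mg\zeta)$, and Lemma 4 applies. $\hfill\blacksquare$

\textit{Remark 4:} As $\tau\to0$, the scalar bound tends to $1/T_m(\cosh g)$, the error of Chebyshev averaging of degree $m$. Allowing the rate $\tau$ thus multiplies the effective degree by exactly $\zeta$.

\subsection{A Single Known Graph}

The proof of Theorem 1 uses a continuum of eigenvalues. A solver designed for one graph has to be stable at only finitely many, and the zeros of $P(\cdot,t)$ may pass between them. The function $U$ then need not be harmonic. Nevertheless, $2m+1$ eigenvalues suffice for a bound of the same order.

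\textit{Theorem 2:} Consider smooth solvers with message length $m$ for averaging problems.

\textit{i)} Let $\mathcal G$ be a regular graph with at least $2m+1$ distinct Laplacian eigenvalues, including zero. There is a constant $C$, depending only on $\mathcal G$ and $m$, such that every solver that is $(\tau,\delta)$-admissible on $\mathcal G$ satisfies
\begin{equation}\label{known}
\delta^r\ge\exp\big(-C/(1-\tau)\big).
\end{equation}

\textit{ii)} For $r=1$ and every $m$, there is a regular weighted graph with exactly $2m$ distinct Laplacian eigenvalues on which $(\tau,\delta)$-admissible solvers exist for all $\tau\in(0,1)$ and $\delta>0$.

\textit{iii)} Let $\mathcal G_n$ be regular graphs whose nonzero spectra converge to $E$ in the Hausdorff distance. Fix $m$, $r$ and $\tau$. If for each $n$ some solver is $(\tau,\delta_n)$-admissible on $\mathcal G_n$, then $\liminf_n\delta_n^r\ge\sech(mg\zeta)$.

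\textit{Proof.} \textit{i)} Take the pair from Lemma 3, and choose distinct eigenvalues $\nu_0=0,\nu_1,\dots,\nu_{2m}$. Define the forms $H_j(X)=\sum_{a=0}^m\nu_j^aX_a$. Any $m+1$ of them are independent, by the Vandermonde determinant. For $f=(1,p_1,\dots,p_m)$, the functions $H_j\circ f=P(\nu_j,\cdot)$ have no zeros. Hence \eqref{schottky} holds. Lagrange interpolation at $\nu_1,\dots,\nu_{m+1}$ gives
\[
1=Z(0)\le C_1\max_{1\le j\le m+1}|Z(\nu_j)|\le C_2\,\delta^r\|f(\tau)\|,
\]
where $C_1,C_2\ge1$ depend only on the chosen eigenvalues. This proves \eqref{known} with $C=C_0+\log C_2$.

\textit{ii)} Let $Y(\nu)=C_3\,\nu\prod_{j=1}^{m-1}(j-\nu)$. For large $C_3$, the equation $Y=1$ has one real solution near each zero of $Y$. These $m$ solutions are positive, because $Y'(0)>0$. Together with the zeros of $Y$, they form a list $0=\nu_0<\dots<\nu_{2m-1}$.

Take $l=2^{2m-1}$. Let $\Pi_j$ average over each of $2^j$ equal consecutive blocks of subsystems, and put
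\[
L=\sum_{j=1}^{2m-1}(\nu_j-\nu_{j-1})(I-\Pi_{j-1}).
\]
This is the Laplacian of a connected regular graph. It equals $\nu_jI$ on the range of $\Pi_j-\Pi_{j-1}$, so its distinct eigenvalues are the listed numbers. For $a>0$, set
\[
P(\nu,t)=1+(e^{at^m}-1)Y(\nu),\qquad Z(\nu)=\frac{Y(\nu)}{\nu Y'(0)}.
\]
At a nonzero eigenvalue, either $P\equiv1$ and $Z=0$, or $P=e^{at^m}$. This is a causal pair with $\eta=e^{-a\tau^m}\max_j|Z(\nu_j)|$. Choose $a$ so that $\eta<\delta$, and apply Lemma 4.

\textit{iii)} We may assume that $\eta=\liminf_n\delta_n^r$ is finite, and pass to a subsequence on which it is the limit. Let $(P_n,Z_n)$ be the pairs from Lemma 3. Choose $2m$ eigenvalues of $\mathcal G_n$ that converge to distinct points of $E$. The constants in Lemma 2 then stay bounded, so the coefficients of $P_n$ are locally uniformly bounded on $\mathbb D$. By \eqref{pair} and interpolation, the coefficients of $Z_n$ are bounded too. Montel's theorem gives a subsequence converging locally uniformly to some $(P,Z)$.

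Each $\nu\in E$ is a limit of eigenvalues $\nu^{(n)}$ of $\mathcal G_n$. The functions $P_n(\nu^{(n)},\cdot)$ have no zeros and equal $1$ at the origin. By Hurwitz's theorem, $P(\nu,\cdot)$ has no zero. The inequality in \eqref{pair} passes to the limit. Thus $(P,Z)$ is an $\eta$-pair on $E$, and Lemma 5 applies. $\hfill\blacksquare$

\textit{Remark 5:} Part iii) applies to the Laplacians $\underline\nu(I-\Pi)+\frac14(\overline\nu-\underline\nu)L_n$, where $L_n$ is the Laplacian of the $n$-cycle. For scalar averaging on these graphs, knowing the whole graph is asymptotically no better than knowing $E$.

\section{Algorithm Description}

We now turn to general costs under Assumption 1. The integrator in \eqref{pdgd} is replaced by a stable filter $K$ modeled on the extremal function $X(t)$ of Theorem 1. That function produces sharp resonances, which the gradient feedback could excite. We therefore damp them and pass the gradient step through a low-pass filter $H$.

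\subsection{The Filters}

Each message consists of $q$ vectors in $\mathbb R^r$, so that $m=qr$. Suppose that
\begin{equation}\label{cond}
\chi\ge2,\qquad g\zeta\ge70q\kappa.
\end{equation}
Then $\cosh g\le3$, $g<2$ and $\zeta>35\kappa$. Put
\[
\zeta_0=\zeta-1,\quad\tau_0=\frac{\zeta_0-1}{\zeta_0+1},\quad
\alpha=\frac{16q\kappa}{\zeta_0},\quad n=\lceil(g\zeta)^2\rceil.
\]
Note that $0<\tau_0<\tau$. Since $g\zeta_0>68q\kappa$, we also have $g>4\alpha$. Hence there is $\beta>0$ with $(1+2\alpha)^2(1+\beta)^n=e^g$. Define
\begin{subequations}\label{filters}
\begin{align}
s&=\frac{z+\tau_0}{z-\tau_0},\qquad W=(1+2\alpha s)^2(1+\beta s)^n,\\
K(z)&=\frac1c\Big(\frac{W+W^{-1}}2-\cosh g\Big),\\
H(z)&=\frac1z\Big(\frac{1+1/(\alpha\zeta_0)}{1+1/(\alpha s)}\Big)^{4q}.
\end{align}
\end{subequations}
At $z=\infty$ we have $s=1$ and $W=e^g$, so both filters are strictly proper. At $z=1$ we have $s=\zeta_0$, so $H(1)=1$.

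\subsection{The Distributed Solver}

Each subsystem runs one copy of $H$ and $q$ copies of $K$ on each coordinate, using minimal realizations. This takes $O(qrn)$ state variables. The iteration is
\begin{subequations}\label{alg}
\begin{align}
y_{i,0}&=H(z)w_i,\quad y_{i,j}=y_{i,j-1}-K(z)v_{i,j},\label{alg1}\\
\lambda_i&=[y_{i,q}]_\Omega,\quad w_i=\lambda_i-\nabla\Psi_i(\lambda_i)/\overline\sigma,\label{alg2}
\end{align}
\end{subequations}
where $\boldsymbol v_j=L\boldsymbol y_j$ and $1\le j\le q$. By strict properness, the messages are functions of the local state. Thus \eqref{alg} is a solver in the sense of Definition 2. It is summarized in Algorithm 1.

\begin{table}[htbp]
\begin{tabular}{l}
\toprule
\textbf{Algorithm 1} The Contracting Dual Gradient Solver\\
\midrule
\textbf{Input:} $x_i$ and the stopping index $\bar k$. Set all filter states to zero.\\
1: \textbf{for} $k=0,\dots,\bar k$, at every subsystem $i$ in parallel \textbf{do}\\
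2: \quad Read $y_{i,1},\dots,y_{i,q}$ from the filter states by \eqref{alg1};\\
3: \quad Set $\lambda_i=[y_{i,q}]_\Omega$, solve \eqref{psi} for $u_i^k$, and form $w_i$;\\
4: \quad Exchange $y_{i,1},\dots,y_{i,q}$ and form $v_{i,1},\dots,v_{i,q}$;\\
5: \quad Advance the filters with inputs $w_i$ and $v_{i,j}$;\\
6: \textbf{end for}\\
\textbf{Output:} $u_i^{\bar k}$.\\
\bottomrule
\end{tabular}
\end{table}

\section{Contraction and Feasibility}

\subsection{Contraction of the Solver}

\textit{Theorem 3:} Under \eqref{cond}, the solver \eqref{alg} is smooth. It is $(\tau,\delta)$-admissible on $\mathfrak G$ for all problems satisfying Assumption 1, with
\begin{equation}\label{upper}
\delta=\exp(-qg\zeta+70q^2\kappa).
\end{equation}

\textit{Proof.} We bound the gain of the linear part, construct the metric, and then estimate the bias.

\textbf{Gain:} Along an eigenvector of $L$ with eigenvalue $\nu$, the transfer function from $w$ to $y_q$ is $HQ^q$, where $Q(\nu,z)=(1+\nu K(z))^{-1}$. Let $|z|>\tau_0$, so that $\operatorname{Re}s>0$, and put $\omega=4\alpha^2|s|^2$. Then
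\begin{equation}\label{moduli}
|W|\ge1+\omega,\qquad |1+1/(\alpha s)|^2\ge1+4/\omega.
\end{equation}
In particular, $H$ and $K$ have no pole in this region. For $\nu\in E$, formulas \eqref{loop} and \eqref{factor} show that $1+\nu K\ne0$ and
\[
|Q|\le\frac{2(\cosh g+1)|W|}{(|W|-1)^2}\le\frac{8(1+\omega)}{\omega^2}\le\Big(1+\frac4\omega\Big)^2.
\]
The final bound also holds for $\nu=0$, where $Q=1$. Combining it with \eqref{moduli}, we find for $|z|=\tau$ that
\[
|HQ^q|\le\frac1\tau\Big(1+\frac1{16q\kappa}\Big)^{4q}<e^{1/(2\kappa)}=:\mu.
\]
Here we used $1/\tau=1+2/\zeta_0$ and $\zeta_0\ge8\kappa$.

\textbf{Metric:} The state matrix for the eigenvalue $\nu$ is block triangular. Its eigenvalues are poles of $H$, poles of $K$, or zeros of $1+\nu K$. They therefore have modulus at most $\tau_0<\tau$, and Lemma 1 applies. Sum \eqref{brl} over an orthonormal eigenbasis of $L$ and over the $r$ coordinates. This gives $M>0$ such that the linear part of the network satisfies
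\begin{equation}\label{diss}
\tau^{-2}\|\boldsymbol\xi^+\|_M^2-\|\boldsymbol\xi\|_M^2\le\mu^2\|\boldsymbol w\|^2-\|\boldsymbol y_q\|^2
\end{equation}
for all states and inputs. The map $\mathcal T(\bl)=\bl-\nabla\boldsymbol\Psi(\bl)/\overline\sigma$ is Lipschitz with constant $1-1/\kappa\le\mu^{-2}$. Hence the differences between two network states obey
\begin{equation}\label{lip}
\|\Delta\boldsymbol w\|\le\mu^{-2}\|\Delta\boldsymbol y_q\|.
\end{equation}
For these differences, the right side of \eqref{diss} is nonpositive. This proves contraction with rate $\tau$.

\textbf{Bias:} By the choice of $\beta$, we have $n\beta\ge g-4\alpha$. Put $a=(g-4\alpha)\zeta_0=g\zeta_0-64q\kappa$, so that $0<a\le g\zeta$. Then
\[
n\log(1+\beta\zeta_0)\ge n\log(1+a/n)\ge a-\frac{a^2}{2n}\ge a-\frac12.
\]
At $z=1$ it follows that $W\ge33^2e^{a-1/2}\ge8e^{g\zeta-70q\kappa}$. Also $X=(W+W^{-1})/2\ge\cosh g$, because $\zeta_0\ge1$. For $\nu\in E$, we get
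\[
0<Q(\nu,1)=\frac{\cosh g-x}{X-x}\le\frac{\cosh g+1}{X+1}\le\frac8W\le\delta^{1/q}.
\]
Thus $R=Q(L,1)^q$ satisfies $R\Pi=\Pi$, $\|R-\Pi\|\le\delta$ and $\|R\|\le1$. The fixed point and the optimizer satisfy
\[
\bar\bl=[R\,\mathcal T(\bar\bl)]_\Omega,\qquad \bl^*=[\Pi\,\mathcal T(\bl^*)]_\Omega.
\]
Subtracting these identities gives
\begin{align*}
\|\bar\bl-\bl^*\|&\le(1-1/\kappa)\|\bar\bl-\bl^*\|+\|(R-\Pi)\mathcal T(\bl^*)\|\\
&\le(1-1/\kappa)\|\bar\bl-\bl^*\|+\delta\Gamma/\kappa,
\end{align*}
which is \eqref{bias}. For the averaging problem with $\boldsymbol\theta=\one$, we obtain $\bar\bl=\one$. The projection is inactive near this fixed point, so the solver is smooth. $\hfill\blacksquare$

\subsection{The Stopping Criterion}

\textit{Theorem 4:} In the setting of Theorem 3, put $\Gamma_0=\|\nabla\boldsymbol\Psi(0)\|/\underline\sigma$. Algorithm 1 satisfies
\begin{equation}\label{error}
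\|\bl^k-\bl^*\|\le\delta\Gamma+3\zeta\Gamma_0\tau^k.
\end{equation}
If $\overline\sigma\delta(\Gamma+\Gamma_0)\le\epsilon\sqrt l$, its inputs are $\epsilon$-feasible at the index
\begin{equation}\label{stop}
\bar k=\big\lceil\log_\tau\big(\delta/(3\zeta)\big)\big\rceil.
\end{equation}

\textit{Proof.} Extend all signals by zero to $k<0$, and let $\Delta$ denote the backward difference in $k$. For a sequence $e$, write $|e|_j^2=\sum_{k=0}^j\tau^{-2k}\|e^k\|^2$. The differences form a trajectory of the linear part with zero initial state. Summing \eqref{diss} with weights $\tau^{-2k}$, and using \eqref{lip} for $k\ge1$, gives
\[
|\Delta\boldsymbol y_q|_j\le\mu|\Delta\boldsymbol w|_j\le\mu\|\boldsymbol w^0\|+\mu^{-1}|\Delta\boldsymbol y_q|_j.
\]
Now $\|\boldsymbol w^0\|=\Gamma_0/\kappa$ and $\mu^2/(\mu-1)\le6\kappa$. Hence $\|\Delta\boldsymbol y_q^j\|\le6\Gamma_0\tau^j$. Summing over $j>k$ gives $\|\bl^k-\bar\bl\|\le3\zeta\Gamma_0\tau^k$, and \eqref{error} follows from Theorem 3.

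The constraint residual is $-\sum_i\nabla\Psi_i(\lambda_i^k)$, and it is nonpositive at the optimizer. At $k=\bar k$, each of its components is therefore at most $\overline\sigma\sqrt l\,\delta(\Gamma+\Gamma_0)\le\epsilon l$. $\hfill\blacksquare$

\textit{Corollary 1:} Let $\chi\ge2$, $m=qr$ and $0<\delta<1$. Consider the smooth solvers that are $(\tau,\delta)$-admissible on $\mathfrak G$ for all problems satisfying Assumption 1. The infimum $\zeta^*$ of $\zeta$ over these solvers and their rates satisfies
\begin{equation}\label{twosided}
\frac{\log(1/\delta)}{qg}\le\zeta^*\le\frac{\log(1/\delta)}{qg}+\frac{70q\kappa}g.
\end{equation}
For each such solver, an index with $\tau^{\bar k}\le\delta$ satisfies
\begin{equation}\label{logsq}
\bar k\ge\frac{\log^2(1/\delta)}{2qg}-\frac12\log\frac1\delta.
\end{equation}
With $\zeta$ equal to the right side of \eqref{twosided}, the index \eqref{stop} is $(1+o(1))\log^2(1/\delta)/(2qg)$ as $\delta\to0$ for fixed $q$, $\kappa$ and $\chi$.

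\textit{Proof.} Since $\sech y\ge e^{-y}$ for $y\ge0$, Theorem 1 gives $\delta\ge e^{-qg\zeta}$. Together with Theorem 3, this proves \eqref{twosided}. The other claims follow from $2/\zeta\le\log(1/\tau)\le2/(\zeta-1)$. $\hfill\blacksquare$

\textit{Remark 6:} A stopping index of the form $\log_\tau\delta$, as in \cite[Theorem 3]{su}, is logarithmic only if $\tau$ stays away from $1$ as $\delta\to0$. Corollary 1 shows that this is impossible for smooth admissible solvers. By \eqref{known}, order $\log^2(1/\delta)$ is also necessary on every fixed regular graph with at least $2m+1$ distinct Laplacian eigenvalues.

\section{Example}

The simulation in \cite{su} uses the unweighted four-cycle, whose Laplacian eigenvalues are $0,2,2,4$. For $m=1$ it has exactly the $2m+1$ distinct eigenvalues required by Theorem 2, and the optimum can be computed.

Let $\Lambda$ be the elliptic modular function \cite[Ch.~7]{ahlfors}. It is a holomorphic covering map from the upper half-plane onto $\mathbb C\setminus\{0,1\}$. The function $y\mapsto\Lambda(\mathrm iy)$ decreases from $1$ to $0$ on $(0,\infty)$, with $\Lambda(\mathrm i)=1/2$ and $\Lambda(\mathrm iy)\sim16e^{-\pi y}$ as $y\to\infty$.

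\textit{Theorem 5:} Let $m=r=1$. The infimum of $\delta$ over smooth solvers that are $(\tau,\delta)$-admissible for averaging problems on the four-cycle is
\begin{equation}\label{modular}
\frac{\Lambda(\mathrm i\zeta)}{2-\Lambda(\mathrm i\zeta)},
\end{equation}
which is asymptotic to $8e^{-\pi\zeta}$ as $\tau\to1$.

\textit{Proof.} Take the pair from Lemma 3 and put $\Theta(t)=1/(2P(2,t))$. Since $P$ is affine in $\nu$, we have $P(4,t)=1/\Theta(t)-1$. Thus $\Theta$ is holomorphic on $\mathbb D$, omits $0$ and $1$, and has $\Theta(0)=1/2$. It is real on $[0,\tau]$, so its values there lie in $(0,1)$.

Lift it as $\Theta=\Lambda\circ w$ with $w(0)=\mathrm i$. By uniqueness of path lifting, $w(\tau)$ lies on the imaginary axis. Harnack's inequality gives $\operatorname{Im}w(\tau)\le\zeta$, and hence $\Theta(\tau)\ge\Lambda(\mathrm i\zeta)$. As $Z$ is affine,
\[
1=2Z(2)-Z(4)\le\delta\big(2P(2,\tau)+P(4,\tau)\big)=\delta\Big(\frac2{\Theta(\tau)}-1\Big).
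\]
This proves the lower bound.

Conversely, take $\Theta(t)=\Lambda(\mathrm i\frac{1+t}{1-t})$ and $P=1+\nu(1/\Theta-2)/4$. Let $\eta$ be the number \eqref{modular}. The affine function with $Z(2)=\eta P(2,\tau)$ and $Z(4)=-\eta P(4,\tau)$ has $Z(0)=1$. This is a causal $\eta$-pair on $\{2,4\}$, and Lemma 4 applies. $\hfill\blacksquare$

Table \ref{tab} compares \eqref{modular} with the optimum \eqref{main} for $E=[2,4]$. Knowledge of the graph raises the coefficient of $\zeta$ in the exponent from $g\approx1.763$ to $\pi$.

\begin{table}[htbp]
\centering
\caption{Optimal bias for averaging problems with $m=r=1$}\label{tab}
\begin{tabular}{ccc}
\toprule
$\tau$&Only $E=[2,4]$ known&Four-cycle known\\
\midrule
$1/3$&$1/17$&$1.49\times10^{-2}$\\
$1/2$&$1/99$&$6.46\times10^{-4}$\\
$2/3$&$1/3363$&$1.21\times10^{-6}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

This paper has studied smooth time-invariant DMPC solvers that use a common rule and Laplacian messages of length $m$. If such a solver contracts on its whole state space, a relative bias $\delta$ requires a time constant of order at least $\log(1/\delta)$. This holds when only a spectral interval is known, and also on a known regular graph with at least $2m+1$ distinct Laplacian eigenvalues. For scalar averaging, the trade-off was found exactly for every interval and, with $m=1$, for the four-cycle. Under Assumption 1, with $\chi\ge2$ and $m=qr$, an explicit gradient solver attains the optimal leading constant on $\mathfrak G$. We have not optimized the additive term in \eqref{twosided}, and a matching solver for problems with hard local constraints remains open.

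\end{document}
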